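# Universal Rates for Regression under Gaussian Noise: Chebyshev Trees and the Cut-Off Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study universal learning rates for regression when labels are observed with Gaussian noise of known variance. A prediction counts as an error if it misses the clean label by more than $\gamma$. We consider arbitrary $[0,1]$-valued classes on a countable domain, with targets in the pointwise closure of the class.

Fat-shattering trees determine a critical scale. Below it, rates are arbitrarily slow, and above twice this scale a nearly linear rate is achievable. Between the two, the trichotomy of the noiseless theory breaks down. Every exponent in $(0,1/2)$ occurs, and the slowest possible rate is $n^{-\Theta(1/\log\log n)}$, which is the rate of approximately monotone functions.

Our main result determines the optimal exponent of every class whenever it is below $1/2$, at all but countably many scales above the critical one. It equals $\beta/(2\beta+1)$, where $\beta$ is defined by a new tree that combines shattering with Chebyshev's extremal problem for polynomials.

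**Keywords:** Regression, Universal Rates, Gaussian Noise, Fat-Shattering, Chebyshev Alternation

## 1. Introduction

The universal learning framework of Bousquet et al. (2021) asks how fast the error of a learner decays when the distribution stays fixed and the sample grows. Attias et al. (2024) brought this framework to regression with exact labels. For the cut-off loss they obtained three regimes: exponential, nearly linear and arbitrarily slow. For the absolute loss they found infinitely many rates. Their explanation was that fixing the cut-off scale makes regression resemble classification.

Exact labels are a strong assumption, since a single real number can identify the target. Attias et al. therefore raised the problem of structured noise, with Gaussian noise as the leading example. They suggested that trees of fat-shattering type would be the right tool.

We show that such trees decide whether any rate is possible, but their critical scales do not determine the rate. Consider functions within $\tau<1/4$ of a nondecreasing function, and a scale $\tau<\gamma<2\tau$. With exact labels the cut-off loss decays almost linearly. With any fixed amount of Gaussian noise, it decays more slowly than every power of $n$. The reason is that many harmless label variations can conceal a few harmful ones. How well they do so is a question about polynomials, and its answer gives the learning exponent.

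### 1.1. The Noisy Regression Task and Universal Rates

Let $\mathcal X$ be countable, let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be nonempty, and let $\overline{\mathcal H}$ be its closure under pointwise convergence. A *target* is a pair $(\mu,h)$, where $\mu$ is a distribution on $\mathcal X$ and $h\in\overline{\mathcal H}$. For closed classes, including all our examples, this is realizability in the sense of Attias et al. (2024), with real labels allowed.

Fix a known $\sigma>0$. A learner, possibly randomized, receives $n$ independent examples
$$(X_i,\ h(X_i)+\sigma\xi_i),\qquad X_i\sim\mu,\quad \xi_i\sim N(0,1),$$
with the noise independent of the points. The *risk* of its output $\hat h_n$ at scale $\gamma$ is $\Pr[|\hat h_n(X)-h(X)|>\gamma]$, over the sample and a fresh $X\sim\mu$.

**Definition 1 (Rates and Exponents).** $\mathcal H$ is *learnable at rate $R$* if one learner has risk $O(R(n))$ on every target, with a constant that may depend on the target. It *requires arbitrarily slow rates* if this fails for every $R\to0$. Its *optimal exponent* $\alpha(\gamma)$ is the supremum of the $a\ge0$ for which it is learnable at rate $n^{-a}$.

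### 1.2. Main Results

Our statements involve two critical scales $\gamma_{\rm fat},\gamma_{\rm Lit}$ and a nondecreasing function $\beta(\gamma)\in[0,\infty]$. They are defined below by trees, and none of them depends on $\sigma$.

**Theorem 1 (Critical Scales).** *For every class on a countable domain and every $\sigma>0$:*

- *If $\gamma<\gamma_{\rm fat}$, then $\mathcal H$ requires arbitrarily slow rates.*
- *If $\gamma>\gamma_{\rm fat}$, then $\mathcal H$ is learnable at rate $n^{-c/\log\log n}$ for some $c>0$.*
- *If $\gamma>2\gamma_{\rm fat}$, then $\mathcal H$ is learnable at rate $(\log n)^2/n$.*
- *If $\gamma<\gamma_{\rm Lit}$, every learner has risk $\Omega(1/n)$ infinitely often on some target. If $\gamma>\gamma_{\rm Lit}$, then $\mathcal H$ is learnable at rate $\exp(-n^{1/5})$.*

Thus a trichotomy survives for $\gamma\notin[\gamma_{\rm fat},2\gamma_{\rm fat}]\cup\{\gamma_{\rm Lit}\}$. Our main theorem describes what happens inside the interval.

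**Theorem 2 (The Optimal Exponent).** *Let $\mathcal H$ be any class on a countable domain and let $\sigma>0$. At every continuity point $\gamma>\gamma_{\rm fat}$ of $\beta$, and hence at all but countably many $\gamma>\gamma_{\rm fat}$,*
$$\min\Big\{\alpha(\gamma),\frac12\Big\}=\frac{\beta(\gamma)}{2\beta(\gamma)+1}.$$
*The right side is read as $1/2$ when $\beta(\gamma)=\infty$.*

At these scales, a polynomial rate is therefore achievable exactly when $\beta(\gamma)>0$.

**Theorem 3 (The New Rates Occur).** *Let $\mathcal X=\mathbb Q$ and $\sigma>0$.*

- *For each $a\in(0,1/2)$, some closed class has $\gamma_{\rm fat}=3/10$, $\gamma_{\rm Lit}=1/2$, and $\alpha(\gamma)=a$ for all $\gamma\in(3/10,1/2)$.*
- *For $0<\tau<1/4$, the class $\{h:\ h(x)\le h(x')+2\tau\text{ whenever }x<x'\}$ has $\gamma_{\rm fat}=\tau$. For each $\gamma\in(\tau,2\tau)$ there is $C$ such that every learner has risk at least $n^{-C/\log\log n}$ infinitely often on some target.*

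The second example shows that the order $1/\log\log n$ and the factor $2$ in Theorem 1 are both best possible.

**The Trees.** The root of a tree has depth $1$, and each edge imposes constraints on a function $h$. We say that $\mathcal H$ *has* the tree if the constraints along every finite path from the root are met by some $h\in\overline{\mathcal H}$. By compactness, the same then holds for infinite paths.

**Definition 2 (Fat and Littlestone Trees).** In a *$\gamma$-fat tree*, a node of depth $j$ carries points $x_1,\dots,x_j$ and levels $r_1,\dots,r_j$. It has one edge for each $s\in\{\pm1\}^j$, imposing $s_i(h(x_i)-r_i)\ge\gamma$ for all $i$. A *$\gamma$-margin Littlestone tree* is defined in the same way with one point per node. The scales $\gamma_{\rm fat}$ and $\gamma_{\rm Lit}$ are the suprema of the $\gamma>0$ for which $\mathcal H$ has an infinite tree of the respective kind, with $\sup\emptyset=0$.

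For $t=(t_0<\dots<t_k)$ in $[0,1]$, put
$$w_l=\prod_{i\ne l}|t_l-t_i|^{-1},\qquad \Delta(t)=\Big(\sum_l w_l\Big)^{-1}.$$
The divided difference formula gives
$$\sum_l(-1)^{k-l}w_l\,p(t_l)=\begin{cases}0,&\deg p<k,\\ 1,&p\text{ monic of degree }k.\end{cases}\tag{1}$$
So the *Chebyshev number* $\Delta(t)$ is the least value of $\max_l|p(t_l)|$ over monic $p$ of degree $k$.

**Definition 3 (Chebyshev Tree).** For odd $k\ge3$, a *$(\gamma,\beta)$-ladder of order $k$* is a tuple $t$ as above with
$$t_k-t_0\ge2\gamma,\qquad \Delta(t)\ge k^{-\beta k}.$$
Its entries are called *rungs*. Let $L_k=\lceil\exp(k\log^2k)\rceil$. In a *$(\gamma,\beta)$-Chebyshev tree*, a node of depth $j$ carries:

- an odd order $k\ge\max\{j,3\}$;
- points $x_1,\dots,x_{L_k}$, with a ladder $t^i$ of order $k$ for each $x_i$;
- a reference value $z(x)$ for every point $x$ carried by an ancestor.

It has one edge for each choice of indices $l_1,\dots,l_{L_k}$ that are **all even or all odd**. The edge imposes $|h(x_i)-t^i_{l_i}|\le1/L_k$ for all $i$, and $|h(x)-z(x)|\le1/L_k$ at the ancestors' points. With $\inf\emptyset=\infty$, define
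$$\beta(\gamma)=\inf\{\beta>0:\ \mathcal H\text{ has an infinite }(\gamma,\beta)\text{-Chebyshev tree}\}.$$

A node describes two families of labelings with interlacing values. One can reach the top rung and the other can reach the bottom rung. The Chebyshev number measures how often they can do so while remaining indistinguishable under noise.

### 1.3. New Challenges Compared to Earlier Work

**The Obstruction Involves Two Families.** A class may shatter the odd rungs on one large set and the even rungs on another, without shattering both on a common set. This calls for more than a cover of the class. We partition *pairs* of hypotheses into rectangles. In each rectangle, almost every coordinate has a polynomial that approximately separates the two sides.

**Comparing Two Posteriors.** The Bayes risk is controlled by the probability that two posterior samples differ by more than $2\gamma$. Information bounds need the second sample to stay fixed, while the posterior keeps changing. We run two conditionally independent experiments during a period in which the posterior marginals change little in relative terms. A high power of the separating polynomial absorbs the remaining change.

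### 1.4. Related Work

**Regression with and without Noise.** Bartlett et al. (1996) proved that finite fat-shattering dimension characterizes uniform learnability under suitable observation noise. Attias et al. (2023) characterized the noiseless case. Long (2001) and Aiyer et al. (2026) identified the optimal scales for agnostic learning and empirical covers. The partition behind Proposition 5 is a variant of those covers.

**Universal Rates.** Hanneke and Moran (2026) treat agnostic binary classification. Høgsgaard et al. (2026) study the compatibility of universal and uniform rates for excess squared loss. Neither considers the cut-off loss against clean labels. Our use of games, random branches and Fatou's lemma follows Bousquet et al. (2021).

**Borrowed Techniques.** Counting shattered sets as a potential comes from Alon et al. (2022). Our two-class version is related to the mutual VC dimension of Hu and Peale (2023) and the protocols of Yannakakis (1991). Bounding Bayes risk by accumulated information appears in Haussler et al. (1994). Moment matching and unbiased polynomial estimation under Gaussian noise are established methods (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2020). Lemma 10 adapts the classical exchange argument for Chebyshev approximation (Cheney, 1966).

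### 1.5. Further Remarks and Open Problems

**The Absolute Loss.** If $\gamma_{\rm fat}>0$, Theorem 1 and Markov's inequality show that the absolute loss requires arbitrarily slow rates. The new landscape therefore concerns classes that rates for the absolute loss cannot tell apart.

**What Remains Open.** When $\gamma_{\rm fat}<\gamma\le2\gamma_{\rm fat}$, $\gamma<\gamma_{\rm Lit}$ and $\beta$ is infinite near $\gamma$, we prove only that $1/2\le\alpha(\gamma)\le1$. We do not resolve the critical scales themselves or optimize the superpolynomial rate. Our proof uses countability of the domain to estimate reference values, and we leave non-atomic marginals open.

## 2. Universal Rates Landscape across Scales

### 2.1. Reduction to a Finite Problem

Let $V\subseteq[0,1]^N$ and let $v\in V$ be unknown. Draw $\lfloor N/2\rfloor$ indices independently and uniformly. The first time an index $x$ is drawn, reveal $v_x+\sigma\xi$. A rule must then predict at one more uniform index. It loses $1$ if that index is new and its prediction misses by more than $\gamma$. Let $\operatorname{val}_\gamma(V)$ be the minimax expected loss.

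Call $V$ *$(\gamma_1,d)$-flat* if it shatters no $d$ coordinates with margin larger than $\gamma_1$. Call it *$(\gamma_1,\beta,k)$-ladder-free* if there are no $L_k$ coordinates, with rational $(\gamma_1,\beta)$-ladders of order $k$, on which every choice of rungs of equal parity is matched by a member of $V$ with error below $1/L_k$.

**Lemma 4 (Localization).** *Suppose $\mathcal H$ has no infinite $\gamma_1$-fat tree. From $N$ noisy examples and $N$ further points drawn from $\mu$, one can construct $V\subseteq[0,1]^N$ with the following guarantee. For every target there is $d$ such that, with probability $1-O(\exp(-N^{1/5}))$, the set $V$ is $(\gamma_1,d)$-flat and contains the vector of clean labels of the further points.*

*If $\mathcal H$ has no infinite $\gamma_1$-margin Littlestone tree, the same holds with $d=1$.*

*If $\mathcal H$ also has no infinite $(\gamma_1,\beta)$-Chebyshev tree, then $V$ can in addition be made $(\gamma_1,\beta,k)$-ladder-free, for any prescribed odd $k=k(N)\to\infty$ with $L_k=N^{o(1)}$.*

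The proof is in Appendix A. To obtain a learner from $2N-1$ examples, use the first $N$ in the lemma. Insert the test point at a uniformly random position among the other $N-1$, and run a nearly minimax rule for $V$, conditioning its draws to avoid that position.

The position is independent of the resulting list of points, and the conditioning event has probability at least $1/2$. So the risk is at most twice the bound on $\operatorname{val}_\gamma(V)$, plus $O(\exp(-N^{1/5}))$.

### 2.2. Nearly Linear and Subpolynomial Rates

**Proposition 5.** *Fix $\sigma,d$ and $0<\gamma_1<\gamma$. Uniformly over $(\gamma_1,d)$-flat sets $V$, for large $N$:*

*(a) $\operatorname{val}_\gamma(V)\le N^{-c/\log\log N}$, where $c>0$ depends only on $\gamma_1$ and $\gamma$.*

*(b) If $\gamma>2\gamma_1$, then $\operatorname{val}_\gamma(V)=O(\log^2N/N)$.*

With Lemma 4, this proves the second and third items of Theorem 1. If $\gamma>\gamma_1>\gamma_{\rm Lit}$, the lemma applies with $d=1$. The values allowed at the test point then have diameter at most $2\gamma_1$, so their midpoint makes no error.

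Proposition 5 is proved in Appendix B.3, and the lower bounds of Theorem 1 in Appendix C.1.

## 3. Universal Rates Landscape between the Critical Scale and Its Double

### 3.1. Matching Bounds from Chebyshev Trees

**Proposition 6 (Upper Bound).** *Fix $\sigma,d,\beta>0$ and $0<\gamma_1<\gamma$. There are odd $k=k(N)\to\infty$ with $L_k=N^{o(1)}$, depending only on $N$ and $\beta$, such that*
$$\operatorname{val}_\gamma(V)\le N^{-\beta/(2\beta+1)+o(1)}$$
*uniformly over sets $V$ that are $(\gamma_1,d)$-flat and $(\gamma_1,\beta,k)$-ladder-free.*

**Proposition 7 (Lower Bound).** *Suppose $\mathcal H$ has an infinite $(\gamma',\beta)$-Chebyshev tree and $\gamma<\gamma'$. There is $C=C(\sigma)$ such that every learner has a target with the following property. For arbitrarily large $k$, there is a ladder of order $k$ in the tree, with Chebyshev number $\Delta$, such that the risk at $n=\lfloor\Delta^{-2}(k/C)^k\rfloor$ is at least $e^{-k}\Delta$.*

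These are proved in Appendices B.4 and C.2.

**Proof of Theorem 2.** If $0<\beta<\beta(\gamma)$, continuity gives $\gamma_1\in(\gamma_{\rm fat},\gamma)$ with $\beta<\beta(\gamma_1)$. Lemma 4 and Proposition 6 yield $\alpha(\gamma)\ge\beta/(2\beta+1)$.

If $\beta>\beta(\gamma)$, continuity gives an infinite $(\gamma',\beta)$-Chebyshev tree with $\gamma'>\gamma$. In Proposition 7, write $\Delta=k^{-bk}$ with $0\le b\le\beta$. Then $n=k^{(2b+1+o(1))k}$, and the risk is at least
$$k^{-(b+o(1))k}\ge n^{-\beta/(2\beta+1)-o(1)}.$$
Hence $\alpha(\gamma)\le\beta/(2\beta+1)$. ∎

### 3.2. The New Rates Are Attained

**Proof of Theorem 3.** Let $0\le u<v\le1$ and let $S\subset(u,v)$ be compact. Let $\mathcal H_S$ consist of the functions $h:\mathbb Q\to S\cup\{u,v\}$ for which no $x<x'$ has $h(x)=v$ and $h(x')=u$. This class is closed.

Any ladders of unbounded order, with ends $u,v$ and inner rungs in $S$, give an infinite Chebyshev tree for $\mathcal H_S$. Place the points of a node in the middle third of an interval. Continue in the left third after an odd edge and in the right third after an even edge. Use the labels already chosen as reference values.

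Suppose consecutive inner rungs are at least $g\le1/k$ apart, and let $c_0$ be the distance from $S$ to $\{u,v\}$. Then
$$\sum_lw_l\le 2c_0^{-k}+c_0^{-2}\frac{(2/g)^{k-2}}{(k-2)!},\qquad\text{so}\qquad\Delta\ge(cgk)^k\tag{2}$$
for some $c=c(c_0)>0$.

*First item.* Choose $b>0$ with $a=b/(2b+1)$. Take $u=0$, $v=1$ and
$$S=\{1/2\}\cup\{y_j:j\ge1\},\qquad y_j=1/2+j^{-b}/10.$$
The labels $0$ and $3/5$ can be assigned freely. A margin above $3/10$ forces the labels $0$ and $1$, with which no two points are shattered. Thus $\gamma_{\rm fat}=3/10$. Thresholds give $\gamma_{\rm Lit}=1/2$.

The inner rungs $y_k,\dots,y_{2k-2}$ have gaps of order $k^{-b-1}$. By (2), $\beta(\gamma)\le b$ for $\gamma\le1/2$. Conversely, consider the monic polynomial $y(y-1)\prod_{j\le k-2}(y-y_j)$. It is $k$-Lipschitz on $[0,1]$ and bounded in absolute value by $((k-2)!)^{-b}$ on the label set. Every ladder in a tree therefore has
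$$\Delta\le((k-2)!)^{-b}+k/L_k=k^{-(b+o(1))k}.$$
So $\beta(\gamma)=b$ for $\gamma\le1/2$, and Theorem 2 applies.

*Second item.* The labels $1/2\pm\tau$ can be assigned freely. If $x_1<\dots<x_d$ are shattered with margin $\tau+\epsilon$, their levels satisfy $r_{i+1}\ge r_i+2\epsilon$, which bounds $d$. Hence $\gamma_{\rm fat}=\tau$.

Choose $0<w<2\tau-\gamma$. The class contains $\mathcal H_S$ with $S=[1/2-w,1/2+w]$ and $u,v=1/2\mp(2\tau-w)$, and $v-u>2\gamma$. Equally spaced inner rungs give $\Delta\ge c^k$ by (2), for some $c\in(0,1)$. In Proposition 7 we have $k\le2\log n/\log\log n$ for large $k$, and the risk is at least $(c/e)^k$. ∎

## Appendix A. Localization via Gale–Stewart Games

**Proof of Lemma 4.** Each kind of tree defines a game. In round $j$, the adversary names a node allowed at depth $j$, with rational levels, rungs and reference values. The learner replies with an edge, whose constraints are now read with strict inequalities. The learner wins once no member of $\overline{\mathcal H}$ meets the accumulated constraints, or the adversary cannot move.

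A game in which every win of one player is decided in finitely many rounds is determined (Gale and Stewart, 1953). A winning strategy for the adversary would give an infinite tree. So in each relevant game we may fix a winning strategy for the learner, together with an enumeration of the countably many moves.

Given a target $(\mu,h)$, call a move *valid* if its points have positive mass and $h$ meets the constraints of the reply. Let the adversary always play the first valid move. Since the strategy wins, this *true play* reaches a position with no valid move after finitely many rounds.

The true play can be recovered from data. Call a point *frequent* if it occurs at least $\sqrt N$ times among the examples, and estimate its label by averaging. Accept a move if its points are frequent and every function within $N^{-1/8}$ of the estimates meets the constraints of the reply. Repeatedly play the first accepted move, for at most $N$ rounds.

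With probability $1-O(\exp(-N^{1/5}))$, all estimates are accurate to $N^{-1/8}$ and all points of the true play are frequent. Every accepted move is then valid. For large $N$, every move of the true play is accepted, because its finitely many inequalities are strict. The two plays therefore coincide.

Let $d$ be the number of points in a move from the final position of the fat game, or $d=1$ for the Littlestone game. Let $V$ consist of the vectors that violate the reply to every such move on the further points. The clean label vector belongs to $V$, since no move is valid. Shattering with margin above $\gamma_1$ is possible with rational levels whenever it is possible at all, and would realize a reply. So $V$ is flat.

For the Chebyshev game, choose rational reference values within $N^{-1/8}$ of the estimates at the points already played. For large $N$, their errors are below $1/L_k$, and order $k$ is allowed in the next round. Delete from $V$ every vector that meets the rung constraints of the reply to some move of order $k$ on the further points with these reference values. The clean label vector survives, and the resulting set is ladder-free.

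The construction and the subsequent choice of rule depend on countably valued data, so they are measurable. ∎

## Appendix B. Upper Bounds

### B.1. Rectangles, Moments and Polynomials

Let $\Lambda$ be a finite set of labels. A *pattern* is a pair $(A,B)$ of subsets of $\Lambda$ with $2\le|A|+|B|\le r$. Fix a collection of $P$ patterns. A *system* assigns one of them, $(A_x,B_x)$, to each $x$ in some set of coordinates.

A pair $(\mathcal A,\mathcal B)$ of nonempty subsets of $\Lambda^N$ *shatters* the system if $\mathcal A$ realizes every choice of labels from the nonempty sets $A_x$, and $\mathcal B$ does the same for the sets $B_x$.

**Lemma 8 (Rectangles).** *Suppose $(\mathcal A,\mathcal B)$ shatters no system on more than $d$ coordinates. Put $D=rd\log(1+NP)\log(1+2N|\Lambda|)$. Then $\mathcal A\times\mathcal B$ has a partition into at most $e^D$ product sets. In each of them, outside at most $D$ exceptional coordinates, the pair of coordinate projections contains no pattern.*

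**Proof.** Let $s_x(\mathcal A,\mathcal B)$ count the shattered systems supported in $\{x,\dots,N\}$, with value $0$ if a set is empty. Given a pair of vectors, process $x=1,\dots,N$, maintaining current sets $\mathcal A,\mathcal B$.

Call a label $a$ *light* for $\mathcal A$ if
$$s_{x+1}(\{v\in\mathcal A:v_x=a\},\mathcal B)\le(1-1/r)\,s_x(\mathcal A,\mathcal B),$$
and *heavy* otherwise. Define the same notions for $\mathcal B$. If the first vector has a light label, record the coordinate, side and label, and restrict $\mathcal A$ to that label. Otherwise, do the same for the second vector if its label is light.

The heavy labels contain no pattern. Suppose they contain one with $r'$ labels, and write $s=s_x(\mathcal A,\mathcal B)$ and $s'=s_{x+1}(\mathcal A,\mathcal B)\le s$. A system on later coordinates that survives each of the $r'$ restrictions can be extended by this pattern at $x$. A union bound over the restrictions gives
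$$s>s'+\big[s'-r'\big(s'-(1-1/r)s\big)\big]\ge(2-r'/r)s\ge s,$$
a contradiction.

The count starts at no more than $(1+NP)^d$, never increases, and stays at least $1$. Each record multiplies it by at most $1-1/r$. So there are at most $rd\log(1+NP)$ records, and at most $e^D$ transcripts. The pairs with a given transcript form a product set. At unrecorded coordinates, both of their labels are heavy. ∎

Below, $N_\sigma$ denotes the law $N(0,\sigma^2)$.

**Lemma 9 (Moments).** *There is $C=C(\sigma)$ such that, for laws $\rho,\bar\rho$ on $[0,1]$ and any monic $f$ of degree at most $J$ with all roots in $[0,1]$,*
$$\Big|\int f\,d(\rho-\bar\rho)\Big|\le M_J\sqrt{\mathrm{KL}(\rho*N_\sigma\,\|\,\bar\rho*N_\sigma)},\qquad M_J=2(CJ)^{J/2}.$$

**Proof.** Let $\xi,\xi'$ be independent standard normals, and put $\zeta=\xi+i\xi'$ and $F(z)=\mathbb Ef(z+i\sigma\xi')$. Rotational invariance gives $\mathbb EF(y+\sigma\xi)=f(y)$. For $y\in[0,1]$,
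$$\mathbb E|F(y+\sigma\xi)|^2\le\mathbb E(1+\sigma|\zeta|)^{2J}\le(CJ)^J.$$
For the two convolved densities $g,\bar g$, Cauchy–Schwarz gives $|\int F(g-\bar g)|\le M_J\|\sqrt g-\sqrt{\bar g}\|_2$. The square of the last norm is at most the KL divergence. ∎

**Lemma 10 (Separating Polynomial).** *Fix $\gamma_1,\beta>0$ and $s\in(0,1/2)$, and let $k$ be odd and sufficiently large. Let $A,B\subset[0,1]$ be finite sets of diameter at most $2\gamma_1+2s$. Call $(a,b)\in A\times B$ a conflict if $a-b>2\gamma_1+4s$. Suppose a conflict exists, and no $(\gamma_1,\beta)$-ladder of order $k$ has its odd rungs in $A$ and its even rungs in $B$.*

*Then some monic $p$ of degree at most $k$, with all roots in $[0,1]$, satisfies*
$$p\ge-s^{-2}k^{-\beta k}\text{ on }A,\qquad p\le s^{-2}k^{-\beta k}\text{ on }B.$$
*Moreover, both members of every conflict are at distance at least $s$ from all its roots.*

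**Proof.** Every conflict has $a>\max B+2s$ and $b<\min A-2s$. If $\max B\le\min A$, take $p(y)=y-(\min A+\max B)/2$. Otherwise it suffices to place all roots in $[\min A,\max B]$.

Put $m=k-2$. Call $u_0<\dots<u_m$ *alternating* if its even entries lie in $A$ and its odd entries in $B$.

*Suppose no alternating tuple exists.* Start from $u_0=\min A$, and repeatedly move to the least larger element of the other set. Since $\max A>\max B$, this stops at an even index $e<m$. Take
$$p(y)=(y-\max B)\prod_{l<e}(y-u_l).$$
The set $B$ avoids $(u_l,u_{l+1})$ for even $l$, and $A$ avoids it for odd $l$. Also $u_{e-1}\le\max B\le u_e$. Hence $p\ge0$ on $A$ and $p\le0$ on $B$.

*Suppose an alternating tuple exists.* Choose one with the largest Chebyshev number $\Delta$. Let $p$ be the polynomial of degree at most $m$ with $p(u_l)=(-1)^{m-l}\Delta$. By (1), it is monic of degree $m$. Its roots all lie between $u_0$ and $u_m$.

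If $p(a)<-\Delta$ for some $a\in A$, then $a<u_m$. Replace the even entry adjacent to $a$ by $a$. By (1), the resulting alternating tuple has a larger Chebyshev number, a contradiction. Thus $p\ge-\Delta$ on $A$, and symmetrically $p\le\Delta$ on $B$.Finally, $t=(\min B,u_0,\dots,u_m,\max A)$ is not a ladder. Therefore
$$k^{\beta k}<1/\Delta(t)\le(2s)^{-2}/\Delta+2(2s)^{-k}.$$
For large $k$, this gives $\Delta\le s^{-2}k^{-\beta k}$. ∎

### B.2. From Minimax to Bayes Risk

Choose $s\in(0,1/2)$ so that $\gamma_0:=\gamma-s\ge\gamma_1+3s$. For Proposition 5(b), also require $\gamma_0\ge2\gamma_1+5s$.

Replace $V$ by a finite $N^{-3}$-dense subset in the supremum norm, and $\gamma$ by $\gamma_0$. A rule for this problem serves for the original one at an additional cost of at most $N^{-2}/\sigma$, by total variation. By the minimax theorem, it suffices to bound the Bayes risk under every prior.

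Let $h$ be drawn from the prior, and let $\mathcal F_t$ be the history of the first $t$ draws. Throughout, $x$ is a uniform index independent of everything else, and conditional statements about $h_x$ are made given $x$. Define
$$\bar\rho_t=\operatorname{Law}(h_x\mid\mathcal F_t),\qquad r_t=\min_c\bar\rho_t\{y:|y-c|>\gamma_0\}.$$
Let $u_t$ indicate that $x$ has not been drawn by time $t$. As $r_t$ is a minimum of martingales, $u_tr_t$ is a supermartingale. So $R_t=\mathbb E[u_tr_t]$ is nonincreasing, and the Bayes risk is $R_n$, where $n=\lfloor N/2\rfloor$.

If $r_t>0$, there are $a,b$ with
$$\bar\rho_t[0,a]\ge r_t/2,\qquad\bar\rho_t[b,1]\ge r_t/2,\qquad b-a>2\gamma_0.\tag{3}$$
Indeed, take the least $a$ and the greatest $b$ satisfying the first two conditions. The mass outside $[a,b]$ is below $r_t$, which forces the third.

Suppose $U$ is a function of $h$ with at most $e^D$ values. Put $\rho_t=\operatorname{Law}(h_x\mid\mathcal F_t,U)$ and $\kappa_t=\mathrm{KL}(\rho_t*N_\sigma\|\bar\rho_t*N_\sigma)$. Then $\mathbb E[u_t\kappa_t]$ is the mutual information between $U$ and the next observation, given $\mathcal F_t$. By the chain rule,
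$$\sum_t\mathbb E[u_t\kappa_t]\le D.\tag{4}$$

### B.3. Proof of Proposition 5

Round labels to multiples of $1/\lceil1/s\rceil$. Call two labels *wide* if they differ by more than $2\gamma_1+2s$. By flatness, the rounded class shatters no $d$ coordinates with wide pairs.

Apply Lemma 8 to the rounded class and any singleton, with patterns $(A,\emptyset)$ for wide pairs $A$. This partitions $V$ into at most $e^D$ cells, with $D=O(\log^2N)$. At a non-exceptional coordinate, the unrounded labels of a cell lie within $\gamma_1+2s$ of some center $c\in[0,1]$.

Let $U$ be the cell of $h$. The index $x$ is exceptional with probability at most $D/N$. By (4), some $t<n$ has $\mathbb E[u_t\kappa_t]\le D/n$.

*(a)* For even $J$ and a cell for which $x$ is not exceptional, Markov's inequality and Lemma 9 give
$$r_t\le\gamma_0^{-J}\int(y-c)^J\,d\bar\rho_t\le\Big(\frac{\gamma_1+2s}{\gamma_0}\Big)^J+\gamma_0^{-J}M_J\sqrt{\kappa_t}.$$
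Take $J\sim\log N/(2\log\log N)$, so that $\gamma_0^{-J}M_J=N^{1/4+o(1)}$. Multiplying by $u_t$ and taking expectations proves (a).

*(b)* Let $e_t$ be the posterior probability that $x$ is exceptional, and take $a,b$ from (3). Among the other cells, consider those having a label at most $a$, and those having a label at least $b$. Each group has posterior mass at least $r_t/2-e_t$.

The label ranges of the two groups are at least $b-a-2(2\gamma_1+4s)>2s$ apart. So in one group, every cell has mean at distance at least $s$ from the mean of $\bar\rho_t$. Lemma 9 gives
$$\mathbb E[\kappa_t\mid\mathcal F_t,x]\ge(s/M_1)^2(r_t/2-e_t).$$
Hence $R_n=O(D/N)$. ∎

**Remark (Exact Labels).** Without noise, one can run the procedure of Lemma 8 directly and predict the midpoint of the heavy labels. It errs on $O(\log N)$ coordinates. This gives rate $(\log n)/n$ for every $\gamma>\gamma_{\rm fat}$, so the slow rates in Theorem 3 are caused by the noise.

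### B.4. Proof of Proposition 6

**Step 1: Parameters and Rectangles.** Write $\alpha=\beta/(2\beta+1)$. Choose odd integers
$$q\sim(\log\log N)^2,\qquad k\sim\frac{\log N}{(2\beta+1)\,q\log\log N}.$$
Put $L=L_k$, $\delta=1/L$, $\varepsilon=2s^{-2}k^{-\beta k}$ and $M=M_{k(q+1)}$. Since $\log k\sim\log\log N$,
$$L=N^{o(1)},\qquad(2/s)^{kq}=N^{o(1)},\qquad\varepsilon^q=N^{-\alpha+o(1)},\qquad M/\sqrt N=N^{-\alpha+o(1)}.\tag{5}$$
For large $N$, we also have
$$(qk+3)\,2^q/L\le\varepsilon^2/2.\tag{6}$$

Round labels to multiples of $1/L$. A *bin* is the set of labels with a given rounding. Apply Lemma 8 to two copies of the rounded class, with three kinds of pattern:

- a wide pair on the first side;
- a wide pair on the second side;
- the odd and even rungs of a $(\gamma_1,\beta)$-ladder of order $k$.

A shattered system has fewer than $2d+L$ coordinates, and there are at most $3(L+1)^{k+1}$ patterns. We obtain a partition of $V\times V$ into at most $e^D$ rectangles, with $D=N^{o(1)}$.

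**Step 2: A Stable Period.** We may assume $R_n>1/N$. Put
$$Q=4\delta^{-2}(L+1)\log(2N^3),\qquad W=\lceil16Q(1+\log N)\rceil.$$
Divide time into $\lceil\log_2N\rceil$ epochs. Each consists of $W$ periods of length
$$m=\lfloor n/(W\lceil\log_2N\rceil)\rfloor=N^{1-o(1)}.$$
In some epoch, $R_t$ drops by at most a factor of $2$. Let $R\ge1/N$ be its value at the start of that epoch.

For each bin $b$, the process $Z_t^b=\bar\rho_t(b)+N^{-3}$ is a martingale in $[N^{-3},2]$. Call a period *unstable* for $x$ if, at some time in it, some ratio $Z_t^b/Z_{\rm start}^b$ leaves $[1-\delta,1+\delta]$.

The convex function $z-1-\log z$ is at least $\delta^2/4$ outside this interval. By Doob's inequality, the conditional probability that a period is unstable is at most
$$4\delta^{-2}\sum_b\mathbb E\big[\log Z^b_{\rm start}-\log Z^b_{\rm end}\mid\mathcal F_{\rm start},x\big].$$
These bounds telescope. From any period selected by a stopping rule onward, the conditional expected number of unstable periods is therefore at most $Q$.

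Let $Y_w$ be the value of $u_tr_t$ at the start of period $w$ of our epoch, and let $I_w$ indicate that this period is unstable. Some $Y_w$ exceeds $\lambda$ with probability at most $\min\{1,R/\lambda\}$. Stopping at the first such period gives
$$\sum_w\mathbb E[Y_wI_w]\le Q\int_0^1\min\{1,R/\lambda\}\,d\lambda\le QR(1+\log N).$$
Hence some period, starting at a deterministic time $t_0$, satisfies
$$\mathbb E[u_{t_0}r_{t_0}I_w]\le R/16\le R_{t_0}/8.\tag{7}$$

**Step 3: A Second Experiment.** Given $\mathcal F_{t_0}$, draw $g$ from the posterior, independently of $h$. During the period, observe $g$ at the same indices as $h$, with independent noise. Use primes for this experiment, whose history includes $\mathcal F_{t_0}$.

Let $\mathcal G_t$ be the joint history, and let $U=\mathcal A\times\mathcal B$ be the rectangle containing $(h,g)$. Given $\mathcal G_t$ and $U$, the vectors $h$ and $g$ are independent. Their laws are their respective posteriors restricted to $\mathcal A$ and $\mathcal B$. Let $\rho_t,\rho'_t$ be the resulting laws at $x$. Define $\kappa_t,\kappa'_t$ as before, relative to $\bar\rho_t,\bar\rho'_t$.

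For fixed $g$, the rectangle is a function of $h$. So (4) applies conditionally on $(\mathcal F_{t_0},g)$, and symmetrically with the roles exchanged. Some $t\in[t_0,t_0+m)$ thus satisfies
$$\mathbb E[u_t(\kappa_t+\kappa'_t)]\le2D/m.\tag{8}$$

Fix this $t$ and drop it from the notation for the laws and divergences. Let $G$ be the event that $u_t=1$, that $r_{t_0}\ge1/N$, and that all ratios from Step 2 lie in $[1-\delta,1+\delta]$ at time $t$ in both experiments. It is determined by $(\mathcal G_t,x)$. Since $\mathbb E[u_tr_{t_0}]\ge R_{t_0}/2$, applying (7) to each experiment gives
$$\mathbb E[r_{t_0}\mathbf 1_G]\ge R_{t_0}/4-1/N.\tag{9}$$

Say that a *conflict* occurs if the rounding of $h_x$ exceeds that of $g_x$ by more than $2\gamma_1+4s$. Apply (3) at time $t_0$. On $G$, the bins meeting either tail have total mass at least
$$(1-\delta)r_{t_0}/2-\delta(L+1)N^{-3}\ge r_{t_0}/4$$
in both experiments. Therefore
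$$\Pr[\text{conflict}\mid\mathcal G_t,x]\ge r_{t_0}^2/16\qquad\text{on }G.\tag{10}$$

**Step 4: Conflicts within a Rectangle.** Work on $G$. Fix a rectangle for which $x$ is not exceptional and a conflict is possible. Lemma 10 applies to its rounded projections and gives a polynomial $p$.

On $[0,1]$, we have $|p|\le1$, and $p$ varies by at most $\tau=k/L$ within a bin. Hence $p\ge-\varepsilon$ on the support of $\rho$, and $p\le\varepsilon$ on the support of $\rho'$. Put
$$a=\int|p|^q\,d\rho,\qquad a'=\int|p|^q\,d\rho',\qquad\eta=M(\sqrt\kappa+\sqrt{\kappa'}).$$
Since $q$ is odd, Lemma 9 gives
$$a+a'\le4\varepsilon^q+\int p^q\,d(\rho-\rho')\le4\varepsilon^q+\eta+\Big|\int p^q\,d(\bar\rho-\bar\rho')\Big|.\tag{11}$$

We bound the last term bin by bin. On $G$, each bin satisfies $|\bar\rho(b)-\bar\rho'(b)|\le3\delta(\bar\rho(b)+N^{-3})$. For $y,y'$ in the same bin,
$$|p(y)^q-p(y')^q|\le q\tau(|p(y)|+\tau)^{q-1},\qquad|p(y')|^q\le(|p(y)|+\tau)^{q-1}.$$
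It follows that
$$\Big|\int p^q\,d(\bar\rho-\bar\rho')\Big|\le(q\tau+3\delta)\int(|p|+\tau)^{q-1}\,d\bar\rho+6N^{-3}.$$
Distinguishing $|p|\le\varepsilon$ from $|p|>\varepsilon$ gives
$$(|p|+\tau)^{q-1}\le2^q\big(\varepsilon^{q-1}+\varepsilon^{-2}p^{q+1}\big).$$
By (5), (6) and Lemma 9, the last term of (11) is therefore at most
$$2\varepsilon^q+\tfrac12\int p^{q+1}\,d\bar\rho\le2\varepsilon^q+\tfrac12(a+\eta).$$
Substituting into (11) yields
$$a+a'\le12\varepsilon^q+3\eta.$$

At both labels of a conflict, $|p|\ge(s/2)^k$. Independence within the rectangle and Markov's inequality now give
$$\Pr[\text{conflict}\mid\mathcal G_t,U,x]\le(2/s)^{2kq}\,aa'\le(2/s)^{2kq}(12\varepsilon^q+3\eta)^2.\tag{12}$$

**Step 5: Conclusion.** The index $x$ is exceptional with probability at most $D/N$. Combining (8), (10) and (12), and using (5),
$$\mathbb E[r_{t_0}^2\mathbf 1_G]\le\frac{16D}{N}+N^{o(1)}\Big(\varepsilon^{2q}+\frac{M^2D}{m}\Big)=N^{-2\alpha+o(1)}.$$
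By (9) and Cauchy–Schwarz, $R_n\le R_{t_0}\le N^{-\alpha+o(1)}$. All bounds are uniform over $V$ and the prior. ∎

## Appendix C. Lower Bounds

### C.1. Arbitrarily Slow and Linear Rates

Fix a learner and an infinite fat or Littlestone tree with margin $\gamma'>\gamma$. Choose a branch $\omega$ by taking a uniform edge at every node. The pairs $(\omega,h)$ with $h\in\overline{\mathcal H}$ obeying $\omega$ form a compact set, so there is a Borel choice $h_\omega$.

Given depths $d_1<d_2<\cdots$ and weights $p_j$ summing to $1$, let $\mu_\omega$ be the mixture whose $j$th component is uniform on the node of $\omega$ at depth $d_j$. Let $e_j(\omega)$ be the learner's error probability on that component after $n_j$ examples.

We will ensure $\mathbb Ee_j\ge1/5$ for all large $j$. The reverse Fatou lemma then gives a branch whose risk at $n_j$ is at least $p_j/6$ infinitely often. Note that any prediction on the wrong side of a level is an error.

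*Fat trees.* Given $R\to0$, start with $p_2=1/4$. Choose increasing $n_j$ with $R(n_j)\le p_j/j$, and set $p_{j+1}=\min\{p_j/2,1/(16n_j)\}$. Give the remaining mass to $p_1$. Choose $d_j>4n_j/\sigma^2$.

With probability at least $7/8$, no example comes from a component beyond $j$. Condition on this event, on the edges above depth $d_j$, and on the sample points. The signs at depth $d_j$ remain uniform. The labels carry at most $n_j/(2\sigma^2)<d_j/8$ nats about them.

By Fano's inequality, recovering these signs with an expected error fraction below $1/4$ requires more than $d_j/8$ nats. So $\mathbb Ee_j\ge7/32$, and the risk is not $O(R(n))$.

*Littlestone trees.* Take $p_j=2^{-j}$ and $n_j=2^{j-3}$ for $j\ge3$. With probability at least $3/4$, all examples come from components before $j$.

The tree has finitely many points at depths up to $d_{j-1}$. By martingale convergence, we can choose $d_j$ so that, with probability at least $0.9$, their labels are all within $\sigma/(10n_j)$ of their conditional expectations given the edges above depth $d_j$.

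Replacing the labels by these expectations costs at most $0.2$ in total variation. It also makes the sample independent of the edge at depth $d_j$. Thus $\mathbb Ee_j\ge\frac34(\frac12-0.2)>1/5$, and the risk is at least $1/(48n_j)$ infinitely often. ∎

### C.2. Proof of Proposition 7

**Step 1: One Ladder.** Let $\rho_1$ put mass $2\Delta w_l$ on each odd rung, and let $\rho_0$ do the same on the even rungs. By (1), both are probability measures. Since $w_l\ge1$, they give mass at least $2\Delta$ to the top and bottom rung, respectively.

Translate both measures so that $\rho_0$ has mean zero. Their supports then lie in $[-1,1]$. The difference $m_j$ of their $j$th moments is $2\Delta$ times a $k$th divided difference of $y^j$. So $m_j=0$ for $j<k$, and $|m_j|\le2\Delta\binom jk\le2\Delta\,2^j$ otherwise.

By Jensen's inequality, the density of $\rho_0*N_\sigma$ is at least $e^{-1/(2\sigma^2)}$ times that of $N_\sigma$. Expanding in Hermite polynomials, as in Wu and Yang (2020), gives
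$$\chi^2(\rho_1*N_\sigma\,\|\,\rho_0*N_\sigma)\le e^{1/(2\sigma^2)}\sum_{j\ge k}\frac{m_j^2}{\sigma^{2j}j!}\le\Delta^2(C_1/k)^k,\tag{13}$$
where $C_1=C_1(\sigma)$.

**Step 2: One Node.** Fix $p\in(0,1)$ and a distribution $\mu_0$ on the points of a finite path. Continue the path to a node of large order $k$, and write $L=L_k$.

The gaps between rungs are at least $\Delta(t^i)\ge k^{-\beta k}>4/L$. Since one rung can be changed while all the others stay fixed, the node's points differ from each other and from those of its ancestors.

The Chebyshev numbers at this node fall into $O(k\log k)$ dyadic ranges. So there is a set $S$ of at least $\sqrt L$ of its points whose numbers lie in $[\Delta,2\Delta]$, where $\Delta$ is one of these numbers. Put
$$\mu_1=(1-p)\mu_0+p\operatorname{Unif}(S),\qquad n=\lfloor\Delta^{-2}(k/C)^k\rfloor,\qquad C=16C_1.$$

Consider an idealized experiment. Choose a uniform parity $e$. Label the old points by their reference values. Whenever a point of $S$ is drawn, including as the test point, give it a fresh clean label from its measure $\rho_e$.

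By (13), the two laws of the noisy sample have KL divergence at most $1/4$, and hence total variation distance at most $1/2$. For large $k$, no prediction is within $\gamma+1/L$ of both end rungs. The risk at scale $\gamma+1/L$ is therefore at least $p\Delta/2$.

Now draw the label of each point of $S$ only once. This changes the risk by at most $(n+1)^2/\sqrt L$, which bounds the probability of a repeated point of $S$. The labels, completed arbitrarily with the same parity outside $S$, specify a random edge. Choose an edge whose risk is at least the average.

Any function obeying this edge differs from the idealized labels by at most $1/L$. Its risk at scale $\gamma$ under $\mu_1$ is thus at least
$$\frac{p\Delta}{2}-\frac{(n+1)^2}{\sqrt L}-\frac{n}{\sigma L}\ge2e^{-k}\Delta$$
for large $k$. Here we used $n\le k^{O(k)}$, $\Delta\ge k^{-\beta k}$ and $\log L\ge k\log^2k$.

**Step 3: One Target.** Start from a point mass at a point of the root and repeat Step 2, each time continuing along the chosen edge. Let $p_j,k_j,\Delta_j,n_j$ be the parameters of stage $j$. Choose the later weights so small that
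$$(n_j+1)\sum_{i>j}p_i\le e^{-k_j}\Delta_j\qquad\text{for every }j.$$
The marginals converge in total variation to some $\mu$. By compactness, some $h\in\overline{\mathcal H}$ obeys the whole path. On the target $(\mu,h)$, the risk at $n_j$ is at least $e^{-k_j}\Delta_j$ for every $j$. ∎
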